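# Primal-dual path-following methods without the proximity condition: a sharp convergence criterion and a cycling example

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask what the trust-region path-following method of Luo and Yao does when its iterates are not assumed to stay near the central path. We call the smallest ratio of a new nonnegative variable to its old value the *margin* of a step. For every solvable linear program and every positive initial point, we prove that the method converges unless its step sizes $\alpha_k$ are summable and infinitely many margins are $O(\alpha_k)$. Hence an arbitrarily weak margin test above this order restores global convergence, and a random perturbation of the time step restores it almost surely. The exceptional case does occur. We give an integer problem with 5 constraints and 11 variables on which the method, started at a strictly feasible point, approaches a cycle of five non-optimal points. The same analysis proves that the classical infeasible method, with a common step equal to a fixed fraction of the way to the boundary, converges on every strictly feasible problem.

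## 1 Introduction

This article concerns the linear programming problem

$$\min_{x\in\mathbb R^n}\ c^Tx\quad\text{subject to}\quad Ax=b,\ \ x\ge 0, \tag{1}$$

with $A\in\mathbb R^{m\times n}$ and dual constraints $A^Ty+s=c$, $s\ge0$. The standard convergence proofs for primal-dual path-following methods [3, 4, 12, 13] keep the iterates in a neighborhood of the central path, for example by the proximity condition

$$x^is^i\ge\gamma\, x^Ts/n,\qquad i=1,\dots,n, \tag{2}$$

where $\gamma>0$ is fixed.

Luo and Yao [5] proposed a method, PFMTRLP, in which a trust-region ratio doubles, keeps or halves a time step. They proved its convergence when the initial point is strictly feasible and all iterates satisfy (2). Luo, Zhang and Xiao [6] treated a related method for monotone complementarity problems with infeasible initial points, again under a condition of type (2). Neither algorithm tests this condition: a trial point only has to be positive and to reduce a residual. It is therefore natural to ask whether the trust-region strategy alone gives convergence and, if not, how little must be added.

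We answer both questions in terms of the step size $\alpha_k$ and the margin

$$\theta_k=\min_{1\le i\le n}\min\left\{x_{k+1}^i/x_k^i,\ s_{k+1}^i/s_k^i\right\}.$$

On any solvable problem and from any positive initial point, PFMTRLP can fail only if $\sum\alpha_k<\infty$ and $\liminf\theta_k/\alpha_k<\infty$ (Theorem 3.1). No interior feasible point and no nondegeneracy are needed. Thus a test $\theta_k\ge\varphi(\alpha_k)$ suffices whenever $\varphi(\alpha)/\alpha\to\infty$ as $\alpha\to0$. This order is sharp: the method can cycle, even with the test $\theta_k\ge10^{-3}\alpha_k$ (Theorem 4.1).

The argument also covers the rule that moves a fixed fraction, such as $0.9995$, of the way to the boundary (Theorem 3.2). Rules of this kind go back to the early implementations [7]. The closest result known to us is that of Kojima, Megiddo and Mizuno [2], who use no neighborhood but work with feasible iterates and shorten the step further when the boundary is near. Their infeasible method [3] uses a neighborhood. To our knowledge, convergence of the plain rule with a common primal-dual step has not been proved before.

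Earlier examples of failure have other causes. Wächter and Biegler [10] use a nonconvex constraint, Cartis [1] uses a corrector direction, and Mascarenhas [8] uses affine scaling, which has no centering term. Our example uses the ordinary Newton direction on a linear program, with a fixed positive centering parameter.

Section 2 describes the methods, Section 3 proves the convergence results, and Section 4 constructs the example. Section 5 lists what remains open. Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is the vector of ones, and arithmetic is exact.

## 2 Primal-dual path-following methods and their step size rules

### 2.1 The damped Newton iteration

We assume that $A$ has full row rank, which the QR preprocessing of [5] ensures. Write $z=(x,s)$, $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, and

$$r=(r_p,r_d)=(Ax-b,\ A^Ty+s-c),\qquad F_\nu=(r,\ XSe-\nu e).$$

Given $z_k>0$ and a target $\nu_k>0$, the Newton direction is the unique solution of

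$$A\Delta x=-r_p,\qquad A^T\Delta y+\Delta s=-r_d,\qquad S\Delta x+X\Delta s=\nu_ke-XSe. \tag{3}$$

The next iterate is $(x_k,y_k,s_k)+\alpha_k(\Delta x,\Delta y,\Delta s)$, where $0<\alpha_k\le1$ and $z_{k+1}>0$. The index $k$ counts accepted steps. We put

$$w_k^i=x_k^is_k^i,\qquad g_k=x_k^Ts_k,\qquad h_k=\alpha_k\nu_k,$$

and let $\alpha_k^{\max}\in(0,\infty]$ be the step to the boundary of the orthant. Within one step we drop $k$, and often $i$, and mark new values by $+$.

The last equation of (3) gives, for each component,

$$s\,x_++x\,s_+=(2-\alpha)w+h. \tag{4}$$

Consequently,

$$\tfrac12\theta h\ \le\ w_+\ \le\ (1-\alpha)w+h+\frac{(h-\alpha w)^2}{4w}\ \le\ w+h+\frac{h^2}{4w}. \tag{5}$$

For the lower bound, one of $x_+/x$ and $s_+/s$ is at least $h/(2w)$, and the other is at least $\theta$. The upper bounds follow from $4ww_+\le(sx_++xs_+)^2$. We also have

$$g_+=(1-\alpha)g+nh+(x_+-x)^T(s_+-s). \tag{6}$$

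### 2.2 The step size rules

Algorithm 1 is the iteration of [5], with an arbitrary positive initial point and without the stopping tests.

**Algorithm 1 (PFMTRLP).** Choose $(x_0,y_0,s_0)$ with $z_0>0$ and set $\Delta t=0.9$. For $k=0,1,\dots$:

1. Set $\mu_k=(\|r_k\|_1+g_k)/n$ and $\nu_k=\min\{0.05,\mu_k\}\,\mu_k$. Solve (3).
2. Form the trial point with $\alpha=\Delta t/(1+\Delta t)$ and compute
$$\rho=\frac{\|F_{\nu_k}(\text{current})\|-\|F_{\nu_k}(\text{trial})\|}{\alpha\,\|F_{\nu_k}(\text{current})\|}.$$
3. If the trial $(x,s)$ is not positive or $\rho<10^{-6}$, halve $\Delta t$ and return to step 2.
4. Accept the trial point and record $\Delta t_k$, $\alpha_k$, $\rho_k$. Double $\Delta t$ if $|\rho-1|\le0.25$, and halve it if $|\rho-1|>0.75$.

We also consider two variants.

* The *$\varphi$-variant* also rejects, in step 3, a trial whose margin is below $\varphi(\alpha)$. Here $\varphi:(0,1)\to[0,1/2]$ is given.
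* The *randomized variant* multiplies $\Delta t$ in step 1 by an independent random number, uniform on $[1/2,1]$. It adds no test.

A run of any of these three algorithms is a *trust-region run*. Since the time step at most doubles, such a run satisfies

$$0<\alpha_k<1,\qquad \alpha_{k+1}\le2\alpha_k. \tag{7}$$

A *fixed-fraction run* uses instead the classical choices

$$\nu_k=\sigma_kg_k/n,\qquad \alpha_k=\min\{1,\ \tau\alpha_k^{\max}\},$$

where $0<\tau<1$ is fixed and $0<\sigma_{\min}\le\sigma_k\le\sigma_{\max}<1$. It satisfies $\theta_k\ge1-\tau$, but need not satisfy (7).

### 2.3 The perturbed problems

We have $r_k=\pi_kr_0$, where $\pi_k=\prod_{j<k}(1-\alpha_j)$. As in [9], consider the sets

$$\mathbb F(\pi)=\{(x,s)\ge0:\ (Ax-b,\ A^Ty+s-c)=\pi r_0\ \text{for some } y\}.$$

Then $z_k\in\mathbb F(\pi_k)$. Put

$$\bar\pi=\lim_{k\to\infty}\pi_k,\qquad \pi_*=\inf\{\pi\ge0:\ \mathbb F(\pi)\ne\emptyset\}.$$

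We say that the run **stalls** if $\bar\pi>\pi_*$. If (1) is solvable, then $\pi_*=0$, and a trust-region run stalls exactly when $\sum\alpha_k<\infty$.

We use the following standard orthogonality relation [12, Chapter 6]. If $z^{(j)}\in\mathbb F(\pi^{(j)})$ and $\sum_j t_j=\sum_j t_j\pi^{(j)}=0$, then

$$(p,q)=\sum_jt_jz^{(j)}\quad\text{satisfies}\quad p^Tq=0. \tag{8}$$

Indeed, $Ap=0$ and $q$ lies in the range of $A^T$.

## 3 Algorithm analysis

In this section, a run is either a trust-region run or a fixed-fraction run. The letter $C$ denotes positive constants that may depend on the run but not on $k$.

**Lemma 3.1.** *If the $z_k$ stay in a compact subset of the open positive orthant, then $\inf_k\alpha_k>0$.*

**Proof.** The solutions of (3) are bounded, which settles the fixed-fraction case. In a trust-region run, $\|F_{\nu_k}\|_1\ge0.95\,n\mu_k$ is bounded away from zero. The trial residual is $(1-\alpha)F_{\nu_k}+\alpha^2(0,0,\Delta X\Delta s)$, so $|\rho-1|\le C\alpha$. The trial margin is at least $1-C\alpha$.

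Hence there is $t^*>0$ such that every trial with $\Delta t\le t^*$ is accepted and followed by a doubling. Even with the random factor, no trial value falls below $\min\{0.45,\,t^*/4\}$. ∎

The same estimates at a single point show that steps 2–3 of Algorithm 1 always terminate.

**Lemma 3.2.** *Assume that $\mathbb F(\bar\pi)$ contains a positive point. Then, for $z\in\mathbb F(\pi)$ and $z'\in\mathbb F(\pi')$,*

$$|(x-x')^T(s-s')|\le C|\pi-\pi'|\,\big(\|z-z'\|+|\pi-\pi'|\big), \tag{9}$$

*and*

$$|g_{k+1}-(1-\alpha_k)g_k-nh_k|\le C\alpha_k\pi_k(1+g_k+g_{k+1}). \tag{10}$$

*The assumption holds in every stalling run. In such a run, $z_k$ is bounded and*

$$\sum_k\alpha_k<\infty,\qquad h_k\le C\alpha_k,\qquad |g_{k+1}-g_k|\le C\alpha_k,\qquad \liminf_k\min_iw_k^i=0. \tag{11}$$

*A stalling trust-region run also has $\inf_k\nu_k>0$.*

**Proof.** Let $\hat z\in\mathbb F(\bar\pi)$ be positive and put $d=(z_0-\hat z)/(1-\bar\pi)$. Applying (8) to $z-z'-(\pi-\pi')d$ gives (9).

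The point $\hat z_k=\hat z+(\pi_k-\bar\pi)d\in\mathbb F(\pi_k)$ lies on the positive segment from $\hat z$ to $z_0$. Applying (8) to $z_k-\hat z_k$ gives

$$\hat s_k^Tx_k+\hat x_k^Ts_k=g_k+\hat x_k^T\hat s_k.$$

Thus $\|z_k\|\le C(1+g_k)$. Now (10) follows from (6), (9) and $\pi_k-\pi_{k+1}=\alpha_k\pi_k$.

Suppose that the run stalls. Then $\mathbb F(\pi')\ne\emptyset$ for some $\pi'<\bar\pi$, and a convex combination with $z_0$ gives a positive point of $\mathbb F(\bar\pi)$. Since $\bar\pi>0$, we have $\sum\alpha_k<\infty$. From $h_k\le C\alpha_k(1+g_k)$ and (10), we obtain

$$(1-C\alpha_k)(1+g_{k+1})\le(1+C\alpha_k)(1+g_k).$$

So $g_k$ and $z_k$ are bounded, and the two middle estimates of (11) follow. The last statement of (11) follows from Lemma 3.1.

Finally, consider a trust-region run. If $r_0\ne0$, then $n\mu_k\ge\bar\pi\|r_0\|_1$. If $r_0=0$, the last term of (6) vanishes and $g_k\ge\bar\pi g_0$. In both cases $\inf\nu_k>0$. ∎

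By (5), a product of size $O(h^2)$ might jump to size one in a single short step. The next lemma shows that such jumps eventually stop unless the margins are very small.

**Lemma 3.3.** *If a run stalls and $\alpha_k/\theta_k\to0$, then the vectors $w_k$ converge.*

**Proof.** We first show that

$$\limsup_k\,(w_{k+1}^i-w_k^i)\le0\qquad\text{for every } i. \tag{12}$$

*Trust-region runs.* Suppose that $w_{k+1}^i\ge w_k^i+\delta$ for some $\delta>0$ and infinitely many $k$. For large such $k$, (5) gives $w_k^i\le Ch_k^2$. Boundedness gives $x_{k+1}^i,s_{k+1}^i\ge1/C$. Hence (4) and (7) yield

$$x_k^i+s_k^i\le C\alpha_k\le2C\alpha_{k-1}.$$

Equation (4) for the preceding step gives

$$h_{k-1}\le\max\{x_{k-1}^i,s_{k-1}^i\}\,(x_k^i+s_k^i).$$

Since $\inf\nu_k>0$, this maximum is bounded away from zero. Therefore $\theta_{k-1}\le C\alpha_{k-1}$ infinitely often, a contradiction.

*Fixed-fraction runs.* Order the products as $w_k^{(1)}\le\dots\le w_k^{(n)}$. By (11), there is a largest $j\ge1$ with $\liminf_kw_k^{(j)}=0$. If $j=n$, the convergent sequence $g_k$ tends to zero, and (12) holds.

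Otherwise $w_k^{(j+1)}\ge\delta>0$ for all $k$. Let $I_k$ index $j$ smallest products, and let $W_k$ be their sum. For $i\notin I_k$, the margin and (5) give

$$\delta':=(1-\tau)^2\delta\le w_{k+1}^i\le w_k^i+C\alpha_k.$$

If $I_{k+1}\ne I_k$, then $W_{k+1}\ge\delta'$. If $I_{k+1}=I_k$, then $W_{k+1}\ge W_k-C\alpha_k$ by (11). In both cases,

$$\min\{W_{k+1},\delta'\}\ge\min\{W_k,\delta'\}-C\alpha_k.$$

Since $\liminf W_k=0$, it follows that $\min\{W_k,\delta'\}\le C\sum_{l\ge k}\alpha_l\to0$. So $W_k\to0$ and $I_k$ is eventually constant. This proves (12).

Now fix $i$ and $\delta>0$. Use (5) when $w_k^i\ge\delta$, and (12) when $w_k^i<\delta$. For large $k$ we obtain

$$\max\{w_{k+1}^i,2\delta\}\le\max\{w_k^i,2\delta\}+C_\delta\,\alpha_k.$$

Thus $\max\{w_k^i,2\delta\}$ converges for every $\delta>0$, and so does $w_k^i$. ∎

The main step is to compare the vanishing products with the distance $\pi_k-\bar\pi$ that the run has yet to travel. Their quotient must be bounded, but the Newton equation forces it to diverge.

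**Lemma 3.4.** *No stalling run satisfies $\alpha_k/\theta_k\to0$.*

**Proof.** Suppose otherwise. By Lemma 3.3, $w_k\to\bar w$. By (11), the set $I=\{i:\bar w^i=0\}$ is nonempty. Put

$$G_k=\sum_{i\in I}w_k^i,\qquad \varepsilon_k=\pi_k-\bar\pi=\sum_{l\ge k}\alpha_l\pi_l>0,\qquad R_k=G_k/\varepsilon_k.$$

Note that $\sum_{l\ge k}\alpha_l\le\varepsilon_k/\bar\pi$.

*Step 1: $R_k$ is bounded.* For $i\notin I$, (5) gives $w_{k+1}^i\le w_k^i+C\alpha_k$. Hence $w_k^i-\bar w^i\ge-C\varepsilon_k$, which also holds trivially for $i\in I$. By (11), the sum of these differences is $O(\varepsilon_k)$. Therefore

$$\|w_k-\bar w\|\le C\varepsilon_k,\qquad R_k\le C. \tag{13}$$

*Step 2: comparison with limit points.* Let $Z$ be the compact set of limit points of $z_k$. Every $\bar z\in Z$ lies in $\mathbb F(\bar\pi)$ and has products $\bar w$. Put $(u,v)=z_k-\bar z$. By (9), $|u^Tv|\le C\varepsilon_k$. For each component,

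$$uv=w+\bar w-x\bar s-s\bar x\le(\sqrt w-\sqrt{\bar w})^2\le|w-\bar w|\le C\varepsilon_k.$$

So $|u^iv^i|\le C\varepsilon_k$ for all $i$. The identity $su+xv=w-\bar w+uv$ now gives

$$|s_k^iu^i+x_k^iv^i|\le C\varepsilon_k, \tag{14}$$

uniformly in $\bar z\in Z$.

Let $\delta_k\ge0$ be the least number such that some $\bar z\in Z$ satisfies $\bar z\le(1+\delta_k)z_k$ componentwise. Along every convergent subsequence of $z_k$, the limit itself shows that $\delta_k\to0$. Hence $\delta_k\to0$ along the whole sequence. At step $k$, we use a point $\bar z$ attaining $\delta_k$.

*Step 3: a recurrence for $R_k$.* Put $\lambda=\varepsilon_+/\varepsilon\in(0,1)$ and $\beta=1-\lambda=\alpha\pi/\varepsilon$. Since $\varepsilon_k\to0$,

$$\sum_k\beta_k=\infty,\qquad \alpha_k/\beta_k\to0. \tag{15}$$

We have $\pi_+=\lambda\pi+\beta\bar\pi$. By (8), the vector

$$(p,q)=z_+-\lambda z-\beta\bar z=(z_+-z)+\beta(u,v)$$

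satisfies $p^Tq=0$. By (3) and (14), each component satisfies

$$|sp+xq|=|h-\alpha w+\beta(su+xv)|\le C\alpha.$$

For $i\notin I$, it follows that $pq\le(sp+xq)^2/(4w)\le C\alpha^2$.

For $i\in I$, expand $pq$ using (4) and $\bar x\bar s=0$. With $\psi=\sum_{i\in I}(\bar s^ix^i+\bar x^is^i)$, and $\psi_+$ defined with the same $\bar z$, this gives

$$G_+-\lambda(1+\beta-\alpha)G-\lambda|I|h-\beta(\psi_+-\lambda\psi)=\sum_{i\in I}p^iq^i\ge-C(n-|I|)\alpha^2.$$

For $i\in I$, at most one of $\bar x^i,\bar s^i$ is nonzero. So $0\le\psi\le(1+\delta)G$. With $\theta'=\min\{\theta,1\}$, we have $\psi_+\ge\lambda\theta'\psi$, and hence

$$\psi_+-\lambda\psi\ge-\lambda(1-\theta'+\delta)G.$$

Divide by $\varepsilon_+=\lambda\varepsilon$ and use $h/\varepsilon\ge\beta\nu$. We obtain

$$R_+\ge\big(1-\alpha+\beta(\theta'-\delta)\big)R+\beta\nu-C(n-|I|)\frac{\alpha^2}{\varepsilon_+}. \tag{16}$$

*Step 4: the contradiction.* Suppose first that $\inf\nu_k>0$. The lower bound in (5), together with (13), gives $\varepsilon_+\ge\theta\alpha/C$. Since $\varepsilon=\varepsilon_++\alpha\pi$,

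$$\frac{\alpha^2}{\beta\varepsilon_+}=\frac{\alpha}{\pi}+\frac{\alpha^2}{\varepsilon_+}\le C\alpha+C\frac{\alpha}{\theta}\to0.$$

Thus (13), (15) and (16) give $R_{k+1}\ge R_k+\beta_k(\nu_k-o(1))$. So $R_k\to\infty$, contradicting (13).

Otherwise, by Lemma 3.2, the run is a fixed-fraction run, and $g_k\to0$. Then $|I|=n$, and (16) gives

$$R_{k+1}\ge\big(1+\beta_k(1-\tau-o(1))\big)R_k.$$

Since $R_k>0$, we again obtain $R_k\to\infty$. ∎

It remains to show that the gap closes when the run does not stall. The iterates may be unbounded if there is no interior feasible point. Here the doubling bound (7) is used a second time.

**Lemma 3.5.** *If (1) is solvable and a trust-region run has $\pi_k\to0$, then $\mu_k\to0$.*

**Proof.** Let $z^*$ be a primal-dual optimal point. Put

$$\psi_k=x_k^Ts^*+s_k^Tx^*\ge0,\qquad K=\max\{g_0,\psi_0,\|r_0\|_1\},\qquad \chi_k=g_k-(1-\pi_k)\psi_k+K\pi_k.$$

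Applying (8) to $z_k-\pi_kz_0-(1-\pi_k)z^*$ gives

$$g_k-(1-\pi_k)\psi_k=\pi_k(x_k^Ts_0+s_k^Tx_0)-\pi_k\big(\pi_kg_0+(1-\pi_k)\psi_0\big).$$

Hence $\chi_k\ge0$. Also $n\mu_k\le g_k+K\pi_k\le\psi_k+\chi_k$.

Next apply (8) to $z_+-(1-\alpha)z-\alpha z^*$ and use (4). This gives $g_+-\alpha\psi_+=(1-\alpha)(g-\alpha\psi+nh)$, that is,

$$(1-\pi)\psi_++\frac{\chi_+}{1-\alpha}=(1-\pi-\alpha)\psi+\chi+nh. \tag{17}$$

For $k\ge2$, define

$$E_k=\psi_k+\frac{\chi_k}{(1-\alpha_{k-1})(1-\pi_{k-1})}\ \ge\ n\mu_k.$$

Divide (17) by $1-\pi_k$, and use $\pi_k\le\pi_{k-1}$ and $nh_k\le0.05\,\alpha_kE_k$. When $\pi_k\le1/2$, we obtain

$$E_{k+1}\le(1-\alpha_k)\psi_k+(1-\alpha_{k-1})(E_k-\psi_k)+0.1\,\alpha_kE_k\le(1-0.4\,\alpha_k)E_k.$$

The last inequality uses (7). Since $\pi_k\to0$ and $\alpha_k<1$, we have $\sum\alpha_k=\infty$. Thus $E_k\to0$. ∎

We can now state the convergence results.

**Theorem 3.1.** *Consider a trust-region run from any $z_0>0$, feasible or not.*

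1. *If the run stalls, then $\sum\alpha_k<\infty$ and $\liminf_k\theta_k/\alpha_k<\infty$. Moreover, $z_k$ is bounded and does not converge.*
2. *If the run does not stall and (1) is solvable, then $r_k\to0$ and $x_k^Ts_k\to0$.*
3. *If $\varphi(\alpha)/\alpha\to\infty$ as $\alpha\to0$, the $\varphi$-variant never stalls.*
4. *The randomized variant stalls with probability zero.*

**Proof.** Part 2 is Lemma 3.5. Lemmas 3.2 and 3.4 give part 3, and also part 1 except for its last claim.

For that claim, suppose that $z_k$ converges in a stalling run. Define $I\ne\emptyset$ and $G_k$ as in Lemma 3.4. By (6) and (9), $g_+=(1-\alpha)g+nh+o(\alpha)$. For $i\notin I$, (5) gives $w_+\le(1-\alpha)w+h+O(\alpha^2)$. Subtracting,

$$G_+\ge G+\alpha\big(\nu-G-o(1)\big).$$

Since $\inf\nu_k>0$, the positive sequence $G_k$ eventually increases. This contradicts $G_k\to0$.

For part 4, fix an integer $L\ge1$ and let $B_k$ be the event $\theta_k\le L\alpha_k$. Condition on the history before the random factor of iteration $k$ is drawn, and suppose that $\alpha_{k-1}\le1/(8L)$. On $B_k$, (7) gives $\alpha_k\le1/4$ and

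$$0<1-\alpha_k/\alpha_k^{\max}=\theta_k\le2L\alpha_{k-1}\le1/4.$$

So $\log_2\Delta t_k$ lies in an interval of length $O(L\alpha_{k-1})$ determined by the history.

Halving does not change $\log_2\Delta t$ modulo 1. After the random factor is applied, this residue has a conditional density bounded by an absolute constant. Hence the conditional probability of $B_k$ is $O(L\alpha_{k-1})$. This bound is trivial when $\alpha_{k-1}>1/(8L)$.

By Lévy's conditional Borel–Cantelli lemma [11, Theorem 12.15], almost surely only finitely many $B_k$ occur whenever the sum of their conditional probabilities is finite. Taking all $L$, we conclude that $\theta_k/\alpha_k\to\infty$ almost surely on the event $\sum\alpha_k<\infty$. Part 1 completes the proof. ∎

**Theorem 3.2.** *For every $\tau\in(0,1)$ and every $z_0>0$, a fixed-fraction run does not stall. If (1) and its dual are strictly feasible, then $r_k\to0$ and $x_k^Ts_k\to0$.*

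**Proof.** A stalling run would have $\alpha_k\to0$ and $\theta_k\ge1-\tau$, contrary to Lemma 3.4.

Assume strict feasibility. If $\sum\alpha_k<\infty$, some tail of the run has $\prod(1-\alpha_k)>0$. That tail is itself a stalling fixed-fraction run, which is impossible. Hence $\sum\alpha_k=\infty$ and $\bar\pi=0$.

Estimate (10) now applies, and $\sum\alpha_k\pi_k\le1$. Since $nh_k\le\sigma_{\max}\alpha_kg_k$, it shows first that $g_k$ is bounded, and then that

$$g_{k+1}\le\big(1-(1-\sigma_{\max})\alpha_k\big)g_k+C\alpha_k\pi_k.$$

Thus $g_k$ converges and $\sum\alpha_kg_k<\infty$. Its limit must be zero. ∎

For noisy data, the preprocessing of [5] makes $Ax=b$ consistent, but there may still be no solution with $x\ge0$. The statements about stalling cover this case as well.

**Corollary 3.1.** *Let $b=\tilde b+\Delta b$, where the problem with right-hand side $\tilde b$ is solvable. Every run that does not stall satisfies*

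$$\lim_{k\to\infty}\|r_k\|=\pi_*\|r_0\|\le\frac{\|A^+\Delta b\|_\infty}{\min_ix_0^i}\,\|r_0\|,$$

*where $A^+$ is the pseudoinverse of $A$.*

**Proof.** Let $\pi$ be the displayed fraction. We may assume $\pi\le1$. If $(\tilde x,\tilde s)$ is optimal for the noiseless problem, then $\pi z_0+(1-\pi)(\tilde x+A^+\Delta b,\ \tilde s)\in\mathbb F(\pi)$. So $\pi_*\le\pi$. ∎

**Remark 3.1.** Theorem 3.1 contains the convergence theorem of [5]. In a stalling feasible run, condition (2) and boundedness would keep $\theta_k$ away from zero, contrary to part 1.

## 4 A cycling example

We now show that the exceptional case of Theorem 3.1 occurs. In this section, subscripts $l$ denote components and are taken modulo 5.

### 4.1 The problem and its limit cycle

Consider

$$\min\ 10\,e^Tu+\zeta\quad\text{subject to}\quad v-Mu=10\,e,\quad (u,v,\zeta)\ge0, \tag{18}$$

where $u,v\in\mathbb R^5$, $\zeta\in\mathbb R$, and $M$ is the skew-symmetric circulant matrix

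$$M=\begin{bmatrix}0&-3&2&-2&3\\3&0&-3&2&-2\\-2&3&0&-3&2\\2&-2&3&0&-3\\-3&2&-2&3&0\end{bmatrix}.$$

The problem has full row rank. Its optimal solution $(0,10e,0)$ is unique, nondegenerate and strictly complementary. The variable $\zeta$ serves to set the size of $\mu_k$.

The points

$$x=(u,v,\zeta),\qquad y=-u,\qquad s=(v,u,1),\qquad v=10e+Mu, \tag{19}$$

satisfy $r=0$. At feasible points, the preprocessing of [5] only permutes the components of the iterates $z_k$, so we ignore it.

We seek iterates whose components rotate. Write $u_l(k)=U_{l+k}(k)$ and $V=10e+MU$. Equation (4) for the pairs $(u_l,v_l)$ becomes

$$V_l(k)U_{l+1}(k+1)+U_l(k)V_{l+1}(k+1)-(2-\alpha_k)U_l(k)V_l(k)=h_k. \tag{20}$$

Let $a=(218+5\sqrt{973})/1221\approx0.306277$, a root of $f(a)=1221a^2-436a+19$. Put

$$\bar U=(10a,\ 1+3a,\ 6-12a,\ 0,\ 0)\approx(3.0628,\ 1.9188,\ 2.3247,\ 0,\ 0).$$

Then $\bar V=10e+M\bar U$ is

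$$\bar V=(19-33a,\ 66a-8,\ 13-11a,\ 26-22a,\ 0)\approx(8.8928,\ 12.2143,\ 9.6309,\ 19.2619,\ 0).$$

For $U(k)=U(k+1)=\bar U$ and $\alpha_k=0$, the left side of (20) is $(f(a),-f(a),0,0,0)=0$. So $\bar U$ solves the limiting equation. Write $\bar W_l=\bar U_l\bar V_l$, and note that $e^T\bar W=70+10a$.

At this solution, the derivatives of the left side of (20) with respect to $U(k)$ and $U(k+1)$ are the matrices $P$ and $Q$ given by

$$(P\xi)_l=(\bar V_{l+1}-2\bar V_l)\xi_l+(\bar U_{l+1}-2\bar U_l)\eta_l,\qquad (Q\xi)_l=\bar V_l\xi_{l+1}+\bar U_l\eta_{l+1},$$

where $\eta=M\xi$. The decimals below are rounded values of numbers in $\mathbb Q(a)$.

**Lemma 4.1.** *The matrix $P$ is nonsingular. Moreover, there are $\xi\in\mathbb R^5$ and $\bar\nu\in(14.4,\,14.5)$ such that*

$$\left(P+\tfrac12Q\right)\xi=e-\bar W/\bar\nu,\qquad \xi_3,\ \xi_4,\ \eta_4>0,\qquad \|\xi\|_\infty<0.2. \tag{21}$$

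**Proof.** Suppose that $P\xi=0$. Rows 2 and 3 give $\eta_2=0$ and $\xi_3=0$. In each of rows 0, 1 and 4, the two coefficients are nonzero and have the same sign. So $\xi_l\eta_l\le0$ in those rows, with equality only if $\xi_l=\eta_l=0$. Since $\xi^T\eta=0$, equality holds. Then $0=\eta_0=2\xi_2$, and $\xi=0$.

For (21), put $\kappa=1/\bar\nu$. Rows 3 and 4 are satisfied by

$$\xi_4=\frac19,\qquad \xi_3=\frac14\Big(\frac19-\frac1{\bar V_2}\Big)\approx0.001820,\qquad \eta_4=\frac{1-\bar V_0/9}{\bar U_0}\approx0.003887.$$

These numbers are positive because $\bar V_0<9<\bar V_2$.

By skew-symmetry, the sum of the left sides of (20) at $\alpha_k=0$ is $10e^T(U(k+1)-U(k))$. Thus $e^TQ=-e^TP=10e^T$. The relation $\eta_4=(M\xi)_4$, row 2, and the sum of all rows now read

$$\begin{aligned}3\xi_0-2\xi_1+2\xi_2&=3\xi_3-\eta_4,\\ 5\xi_0-7\xi_1+\tfrac32\xi_2&=\frac1{\bar U_2}-\Big(6+\frac{\bar V_2}{2\bar U_2}\Big)\xi_3+\tfrac{11}2\xi_4-\bar V_2\kappa,\\ \xi_0+\xi_1+\xi_2&=(14+2a)\kappa-1-\xi_3-\xi_4.\end{aligned}$$

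Their unique solution is

$$\xi_0\approx-1.4817+22.2208\kappa,\qquad \xi_1\approx-0.9273+12.8615\kappa,\qquad \xi_2\approx1.2960-20.4697\kappa.$$

Row 0 is

$$(147a-46)\xi_0+\tfrac{13+69a}{2}\xi_1+(2-49a)\xi_2+(44a-2)\xi_3+(3-61a)\xi_4=1-\bar W_0\kappa.$$

After substitution, it is a linear equation for $\kappa$ with rounded form $491.29\,\kappa=33.957$. Hence $\kappa\approx0.06912$, $\bar\nu\approx14.468$, and $(\xi_0,\xi_1,\xi_2)\approx(0.054,-0.038,-0.119)$. Row 1 follows from the other four rows and the sum. ∎

### 4.2 An exact run of the algorithm

We prescribe

$$\Delta t_k=0.9\cdot2^{-k},\qquad \alpha_k=\frac{\Delta t_k}{1+\Delta t_k},\qquad \mu_k=20\bar\nu\prod_{j\ge k}(1-0.95\,\alpha_j)^{-1},\qquad h_k=0.05\,\alpha_k\mu_k. \tag{22}$$

Then $\alpha_k=\Delta t_k+O(4^{-k})$ and $h_k=\bar\nu\Delta t_k+O(4^{-k})$. The next lemma is a Lyapunov–Perron fixed-point argument.

**Lemma 4.2.** *For large $K$, equation (20) with the values (22) has a solution for $k\ge K$ such that*

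$$U(k)=\bar U+\bar\nu\,\Delta t_k\,\xi+o(\Delta t_k). \tag{23}$$

**Proof.** Since $P$ is nonsingular, the polynomial $\det(P+\lambda Q)$ has finitely many zeros. Choose $\omega\in(1/4,1/2)$ such that none has modulus $\omega$. On the circle $|\lambda|=\omega$, there is a Laurent expansion with real coefficients,

$$(P+\lambda Q)^{-1}=\sum_{j\in\mathbb Z}B_j\lambda^j,\qquad \sum_j\|B_j\|\omega^j<\infty.$$

Consider sequences $D=(D(k))_{k\ge K}$, extended by zero, with the norm $\sup_k\omega^{-k}\|D(k)\|$. The operator $(\mathcal BD)(k)=\sum_jB_jD(k+j)$, $k\ge K$, is bounded independently of $K$. Comparing Laurent coefficients gives

$$P(\mathcal BD)(k)+Q(\mathcal BD)(k+1)=D(k).$$

Substitute $U(k)=\bar U+\bar\nu\Delta t_k\xi+D(k)$ into the quadratic equation (20). It takes the form

$$PD(k)+QD(k+1)=N_k\big(D(k),D(k+1)\big).$$

By (21), $N_k(0,0)=O(4^{-k})$. When its arguments have norm at most $\omega^k$, the map $N_k$ has Lipschitz constant $O(2^{-k})$.

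So, in the sequence norm, $N(0)$ has size $O((4\omega)^{-K})$, and $N$ has Lipschitz constant $O(2^{-K})$ on the unit ball. For large $K$, the map $\mathcal BN$ is a contraction of this ball into itself. Its fixed point solves (20) and has $D(k)=O(\omega^k)=o(\Delta t_k)$. ∎

**Theorem 4.1.** *Problem (18) has a strictly primal-dual feasible initial point from which Algorithm 1 behaves as follows.*

1. *The iterates approach a cycle of five distinct non-optimal points, and $\mu_k>288$ for all $k$.*
2. *Every accepted step has $|\rho_k-1|<0.002$.*
3. *The quotient $\theta_k/\alpha_k$ tends to a limit $\approx0.00146$.*

*The same sequence is a run of the $\varphi$-variant with $\varphi(\alpha)=10^{-3}\alpha$.*

**Proof.** Take the sequence of Lemma 4.2, and define the points (19) with $\zeta_k=11\mu_k-2U(k)^TV(k)$. We increase $K$ whenever needed.

*Positivity and the Newton equation.* The only components of $\bar U$ and $\bar V$ that vanish are $\bar U_3$, $\bar U_4$ and $\bar V_4$. By (21) and (23), $U(k)$ and $V(k)$ are positive for $k\ge K$. Also

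$$\zeta_k\to\bar\zeta=220\bar\nu-140-20a>3020.$$

So the points are strictly feasible, $g_k=11\mu_k$, and step 1 of Algorithm 1 gives $\nu_k=0.05\mu_k$.

Summing (20) and using skew-symmetry gives $U_+^TV_+=(1-\alpha)U^TV+5h$. By (22), $\mu_+=(1-\alpha)\mu+h$. Hence $\zeta_+=(1-\alpha)\zeta+h$, and (4) holds in all eleven components. Since (3) has a unique solution, $z_{k+1}$ is the damped Newton iterate of $z_k$ with step $\alpha_k$.

*The margins.* Among the ratios $U_{l+1}(k+1)/U_l(k)$ and $V_{l+1}(k+1)/V_l(k)$, exactly two tend to zero:

$$\frac{U_3(k+1)}{U_2(k)}\sim\frac{\bar\nu\xi_3}{2\bar U_2}\,\alpha_k\approx0.00566\,\alpha_k,\qquad \frac{V_4(k+1)}{V_3(k)}\sim\frac{\bar\nu\eta_4}{2\bar V_3}\,\alpha_k\approx0.00146\,\alpha_k.$$

The other ratios are bounded away from zero. This gives the limit in part 3. It also gives $\alpha_k^{\max}/\alpha_k=1/(1-\theta_k)\to1$. Therefore, at $z_k$, every trial with $\Delta t\ge2\Delta t_k$ fails the positivity test.

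*The ratio test.* Put $d_l=\bar V_l\xi_l+\bar U_l\eta_l$. By (23),

$$U_l(k)V_l(k)=\bar W_l+\bar\nu\Delta t_kd_l+o(\Delta t_k).$$

The squared residual at $z_j$, for $j=k,k+1$, is

$$(\zeta_j-\nu_k)^2+2\sum_l\big(U_l(j)V_l(j)-\nu_k\big)^2,$$

and $\zeta_{k+1}-\nu_k=(1-\alpha_k)(\zeta_k-\nu_k)$. Hence

$$\lim_{k\to\infty}\rho_k=\frac{(\bar\zeta-\bar\nu)^2+\bar\nu\sum_l(\bar W_l-\bar\nu)d_l}{(\bar\zeta-\bar\nu)^2+2\sum_l(\bar W_l-\bar\nu)^2}.$$

Here $\bar\zeta-\bar\nu>3000$ and $|\bar W_l-\bar\nu|<15$. Since $\|\xi\|_\infty<0.2$ and $\|\eta\|_\infty<2$, we have $|d_l|<12$. The limit therefore differs from 1 by at most $(13500+2250)/(9\cdot10^6)<0.002$.

*The decisions of the algorithm.* Start Algorithm 1 at $z_K$ with $\Delta t=0.9$. It halves the time step until it reaches $\Delta t_K$, and then accepts $z_{K+1}$. After accepting a step with $\Delta t_k$, it doubles the time step. At $z_{k+1}$, it rejects $2\Delta t_k$ and $\Delta t_k$, and accepts $\Delta t_{k+1}$. By induction it generates the whole sequence. The test $\theta_k\ge10^{-3}\alpha_k$ changes none of these decisions.

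Finally, $\mu_k$ decreases to $20\bar\nu>288$, and the limit points of $u(k)$ are the five rotations of $\bar U$. ∎

**Remark 4.1.** Replacing both $\Delta t_k$ and $\alpha_k$ by $2^{-k}$ in (22) leaves the construction valid. So the same failure occurs for the line search that tries $\alpha=1,\frac12,\frac14,\dots$ and accepts the first positive point with $\rho\ge\eta_a$, for any fixed $0<\eta_a\le0.99$.

## 5 Conclusions

The proximity condition cannot simply be deleted from the convergence theorem for PFMTRLP. The method can cycle while its ratio test reports an almost exact model at every accepted step. However, failure requires steps that land within relative distance $O(\alpha_k)$ of the boundary, and this order is sharp. A test such as $\theta_k\ge10^{-8}\sqrt{\alpha_k}$ gives convergence on every solvable problem from every positive initial point, and a random factor in the time step gives it almost surely. The classical fixed-fraction rule with a common step needs no modification on strictly feasible problems.

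Our convergence proofs give no iteration bound, and they do not cover separate primal and dual step sizes. The initial point in Theorem 4.1 is specially chosen and close to the boundary. We do not know whether the unmodified method can fail from the default initial point of [5], or from a set of initial points of positive measure.
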